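# Resilient Dynamic Average Consensus over All Good Agents: Exact Minimax Error for Stationary Gaussian Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When trusted agents form a connected dominating set, their average can be tracked despite any number of Byzantine agents. We determine how well the network can track the average of *all* its good agents, trusted or not. Each signal is assumed to be an arbitrary common signal plus a local deviation. The deviations are independent copies of a stationary process of known law, Gaussian or with independent Wold components. The adversary knows the common signal, the entire past and the current measurements of the ordinary agents, but not the current measurements of the trusted agents. Let there be $m_T$ trusted and $m_O$ ordinary agents, let $N=m_T+m_O$, and let $P_z$ and $P_h$ be the powers of the unpredictable and predictable parts of a deviation. We give an algorithm whose time-averaged mean-square error, after a fixed network delay, exceeds
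$$\frac{m_O}{N^2}P_z+\Big(\frac1{m_T}-\frac1N\Big)P_h$$
by at most any prescribed tolerance. It sends at most five numbers per link and direction in each step. The number of Byzantine agents affects only the transient, and only logarithmically. For Gaussian deviations and at least $m_O$ adversaries, no algorithm does better, even a centralized and noncausal one.

## I. INTRODUCTION

In *dynamic average consensus* (DAC), every agent of a network measures a time-varying signal and must track the average of all these signals by local communication [1], [2]. Resilience to attacks has been studied mostly for static consensus and optimization, using either trimming rules [3] or trusted agents [4], [5]. For DAC, bounded false-data injection is treated in [6].

Bhattacharyya and Kalaimani [7] considered DAC with Byzantine agents. Their ResDAC algorithm tolerates any number of them if the trusted agents form a connected dominating set. Its target, however, is the average of the trusted agents alone. The measurements of the ordinary agents, which may be almost all of the honest data, do not enter that target. We ask how much of this data can be recovered while the number of adversaries remains unrestricted.

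Robust statistics gives partial answers. Online robust mean estimation [8] tracks the mean of honest sensors when a small fraction is corrupted. List-decodable and semi-verified estimation [9]–[11] allow a corrupted majority, but they are centralized and static, and their error bounds grow as the honest fraction shrinks. These works need no temporal model of the data. We assume one, and obtain a steady-state error that does not depend on the honest fraction.

Our results concern independent, identically distributed stationary deviations of known law around an arbitrary common signal (Assumption 2). The adversary must report before it sees the current trusted measurements (Assumption 3). The contributions are as follows.

- We give an algorithm with constant-size messages that tracks the average of all good agents against any number of Byzantine agents (Theorem 1). If $m_O$ is known, it divides the unpredictable part of the error of the trusted average by $N/m_T$, up to any tolerance. A slightly weaker bound holds if $m_O$ is unknown.
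- We show that the first bound is the exact minimax error for Gaussian deviations and at least $m_O$ adversaries (Theorem 2). In that setting the target chosen in [7] is optimal precisely when the deviations are perfectly predictable from their past. It is also optimal if the adversary can see the current trusted measurements.
- For autoregressive deviations of known order, we show that two trusted agents suffice to learn the model online (Proposition 2).

Several ingredients are borrowed. Scoring untrusted reports against trusted data is used in federated learning [12]. Exposing an attacker through noise that it cannot predict is the idea of dynamic watermarking [13], although we inject no signal. For white deviations our algorithm is essentially exponentiated-gradient regression [14] of the trusted average on the reports. That method fails for deviations that are correlated in time (Section IV). The new step is a second family of weights, played against the first as in [15], which cancels the temporal cross terms of the error and yields the exact constant.

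*Notations.* For quantities $y_i$ indexed by agents, $\bar y_{\rm td}$, $\bar y_O$ and $\bar y_G$ are the averages over the trusted, ordinary and good agents. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. The projection of $\mathbb R$ onto $[-\Delta,\Delta]$ is denoted by $\operatorname{sat}$.

## II. PROBLEM FORMULATION

### A. System Model

A network of $M$ agents communicates over an undirected graph. It has $m_T\ge1$ trusted agents $\mathcal V_T$, $m_O\ge1$ ordinary agents $\mathcal V_O$ and $m_A$ Byzantine agents. The $N=m_T+m_O$ trusted and ordinary agents are called *good*, and they follow the algorithm. A good agent knows which of its neighbours are trusted, but cannot tell ordinary neighbours from Byzantine ones. In each step $t=1,2,\dots$, agents measure, send, receive and compute, in this order. Messages consist of real numbers, as in [7].

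**Assumption 1.** The trusted agents induce a connected subgraph, and every other agent has a trusted neighbour.

We fix a rooted spanning tree of the trusted subgraph and denote its depth by $D$. The trusted agents can build it on their own.

**Assumption 2.** Good agent $i$ measures $r_i(t)=s(t)+n_i(t)$, where $s$ is an arbitrary unknown deterministic sequence. The $n_i$ are independent copies of a process of known law,
$$n(t)=z(t)+h(t),\qquad z(t)=\sum_{k\ge0}\psi_k\,\varepsilon(t-k),\qquad t\in\mathbb Z. \tag{1}$$
Here $\psi_0=1$ and $\sum_k\psi_k^2<\infty$. The *innovations* $\varepsilon(t)$ are i.i.d. with mean zero and variance $\sigma^2$. The process $h$ is strictly stationary, has mean zero and finite variance, and is independent of $\varepsilon$. Finally, (1) is the Wold decomposition of $n$: if $\mathcal H_t$ is the closed linear span of $\{n(u):u\le t\}$, then $\varepsilon(t)\in\mathcal H_t$ and $h(t)\in\bigcap_u\mathcal H_u$.

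Every zero-mean stationary Gaussian process has this form [16, Ch. XII]. So does stable minimum-phase ARMA noise with i.i.d. innovations, plus an independent zero-mean random offset. No bound is placed on $s$ or on its increments. We write
$$P_z=\sigma^2\sum_{k\ge0}\psi_k^2,\qquad P_h=\mathbb E\,h(t)^2$$
for the unpredictable and predictable powers.

Let $\mathcal F_t$ be generated by all innovations up to time $t$, the whole trajectories $h_i$, and the adversary's private randomness, which is independent of the signals. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the innovations $\varepsilon_i(t)$ of the ordinary agents.

**Assumption 3.** The messages of the Byzantine agents in step $t$ are $\mathcal G_t$-measurable.

The Byzantine agents may therefore collude and send different values to different neighbours. They may know $s$, the algorithm, and every past measurement and message. No secret has to be kept for longer than one step.

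### B. Resilient Dynamic Average Consensus

Let $x_i(t)$ be agent $i$'s estimate of $\bar r_G(t)$. It may become available some steps after time $t$.

**Definition 1.** An algorithm achieves *resilient DAC over all good agents with accuracy $V$* if
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big(x_i(t)-\bar r_G(t)\big)^2\le V$$
for every choice of the $m_O$ ordinary agents among the untrusted ones, every $s$, every admissible attack and every good agent $i$.

Perfect tracking of the trusted average has accuracy
$$V_{\rm td}=\Big(\frac1{m_T}-\frac1N\Big)(P_z+P_h).$$
Our results involve the two quantities
$$V^*=\frac{m_O}{N^2}P_z+\Big(\frac1{m_T}-\frac1N\Big)P_h,\qquad V^\circ=\frac1NP_z+\Big(\frac1{m_T}-\frac1N\Big)P_h .$$

## III. RESULTS

### A. Algorithm

The parameters are an integer $q\ge0$, a saturation level $\Delta\ge1$, a step size $\eta>0$ and an output gain $\mu$. Put
$$\tau^2=\frac{\sigma^2}{m_T},\qquad K=2D+1,\qquad b_m=\sum_{k=0}^{q-m}\psi_k\psi_{k+m}\quad(0\le m\le q),$$
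and
$$f(t)=\sum_{k=0}^q\psi_k\Big[\sum_{l>k}\psi_l\,\varepsilon(t+k-l)+h(t+k)\Big]. \tag{2}$$
The bracket is the forecast of $n(t+k)$ made at time $t-1$. We write $f_i$ for agent $i$'s copy of $f$.

Both $n(t)-\varepsilon(t)$ and $f(t)$ belong to $\mathcal H_{t-1}$. We can therefore fix a length $p$ and filters
$$(Ay)(t)=y(t)+\sum_{k=1}^pA_k\,y(t-k),\qquad (By)(t)=\sum_{k=1}^pB_k\,y(t-k)$$
such that, for all $t$,
$$\|(An)(t)-\varepsilon(t)\|_2\le\Delta^{-2},\qquad \|(Bn)(t)-f(t)\|_2\le\Delta^{-2}. \tag{3}$$

A *report link* is an edge between a trusted and an untrusted agent. Its variables are kept by the trusted end. The root also keeps a dummy link $0$. Sums over $j$ run over all these links, of which there are at most $M^2$.

---

**Algorithm 1** (Innovation-weighted DAC)

**Initialize:** $W_j(t)=\Lambda_j(t)=1$ for $1\le t\le K$, and $v(t)=d_j(t)=0$ for $t\le0$.

**For** each index $t=1,2,\dots$:

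1. In step $t$, each ordinary agent $i$ sends $r_i(t)$ to its trusted neighbours. Let $\tilde r_j(t)$ be the number received on link $j$ in that step, or $0$ if there is none.
2. The trusted signals are summed up the tree, and $\bar r_{\rm td}(t)$ is sent down.
3. For each $j\ne0$, put $d_j(t)=\tilde r_j(t)-\bar r_{\rm td}(t)$ and
$$c_j(t)=\operatorname{sat}\big((Ad_j)(t)\big),\qquad g_j(t)=\operatorname{sat}\big((Bd_j)(t)\big),\qquad \chi_j(t)=\mathbf 1\{|(Ad_j)(t)|>\Delta/4\}.$$
Put $c_0(t)=g_0(t)=0$ and $\chi_0(t)=1$.
4. The four sums in
$$v(t)=\frac{\sum_jW_j(t)c_j(t)}{\sum_jW_j(t)},\qquad \hat g(t)=\frac{\sum_j\Lambda_j(t)g_j(t)}{\sum_j\Lambda_j(t)}$$
are accumulated up the tree. The root sends down $v(t)$ and
$$\varphi(t)=\sum_{m=0}^qb_m\,v(t-m)-\hat g(t).$$
5. The weights of each link are updated by
$$W_j(t+K)=W_j(t)\,e^{-\eta\,[\varphi(t)c_j(t)+b_0\tau^2\chi_j(t)]},\qquad \Lambda_j(t+K)=\Lambda_j(t)\,e^{-\eta\,v(t)g_j(t)}.$$
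6. Each trusted agent computes
$$\hat d(t)=\sum_{k=0}^q\psi_k\,v(t-k),\qquad x_i(t)=\bar r_{\rm td}(t)+\mu\,\hat d(t).$$
Each ordinary agent adopts the estimate of a trusted neighbour.

---

The indices are pipelined. Item 3 is done by the end of step $t+2D$, and items 4 and 5 by the end of step $t+4D$. The new weights are thus ready when index $t+K$ needs them. All good agents hold the same estimate of $\bar r_G(t)$ by step $t+4D+1$. In each step, a tree edge carries five numbers upwards and three downwards, and a report link carries one number each way.

The weights $W_j$ combine the whitened reports. The weights $\Lambda_j$ search for a report against which the error of this combination is positively correlated in time. Any such correlation is charged to the first family through $\varphi$.

### B. Results

Let $w_j(t)=W_j(t)/\sum_lW_l(t)$ and $\chi_w(t)=\sum_jw_j(t)\chi_j(t)$. The first lemma says that no combination of reports can cancel the current trusted innovation, unless it pays the penalty $\chi$.

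**Lemma 1.** Under Assumptions 2 and 3, for every $t\ge1$,
$$\mathbb E\,v(t)^2\ge\tau^2-2\tau^2\,\mathbb E\chi_w(t)-2\kappa(\Delta).$$
The function $\kappa$ depends only on $m_T$ and the law of $\varepsilon$, and $\kappa(\Delta)\to0$ as $\Delta\to\infty$.

**Theorem 1.** Let Assumptions 1–3 hold and let $\gamma>0$. There are parameters $q,\Delta,\eta$ and a constant $C$, depending only on $\gamma$, $m_T$ and the law of $n$, with the following property. For any number of Byzantine agents, every good agent $i$ and every $T\ge1$, Algorithm 1 satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\big(x_i(t)-\bar r_G(t)\big)^2\le V+\gamma+\frac{C(D+1)\ln M}{T}.$$
Here $V=V^*$ for the gain $\mu=m_O/N$, and $V=V^\circ$ for the gain $\mu=1$.

**Remark 1.** With $\mu=1$ the algorithm uses none of $m_O$, $m_A$ and $M$. The guarantee concerns a time average, and it does not exclude occasional large errors. The constant $C$ can be large when $\gamma$ is small or $z$ is nearly predictable.

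**Theorem 2.** Let Assumption 2 hold with Gaussian $n$, and let $m_A\ge m_O$. Consider any algorithm on any graph. It may be randomized, know $m_O$ and the graph, and use unlimited communication and delay.

(a) Against attacks satisfying Assumption 3, it cannot achieve an accuracy smaller than $V^*$.

(b) If attacks may also use the current trusted measurements, it cannot achieve an accuracy smaller than $V_{\rm td}$.

Both statements hold even if the adversarial agents only run the prescribed algorithm on false signals.

**Remark 2.** Under Assumptions 1–3, with Gaussian deviations and $m_A\ge m_O$, the infimum of the achievable accuracies is therefore exactly $V^*$. Let $S$ be the density of the absolutely continuous part of the spectral measure of $n$. By the Szegő–Kolmogorov theorem [16, Ch. XII], $P_z$ is the mass of that part if $\int\ln S>-\infty$, and $P_z=0$ otherwise. Hence the ordinary agents' measurements improve the minimax error if and only if $\int\ln S>-\infty$.

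Theorem 1 follows from one estimate, which is proved in the Appendix.

**Proposition 1.** Let Assumptions 1–3 hold and let $\gamma>0$. There are $q,\Delta,\eta,C$, depending only on $\gamma$, $m_T$ and the law of $n$, such that for all $\beta\in[0,1]$ and $T\ge1$,
$$\frac1T\sum_{t=1}^T\mathbb E\Big(\hat d(t)-\beta\big(\bar r_O(t)-\bar r_{\rm td}(t)\big)\Big)^2\le U(\beta)+\gamma+\frac{C(D+1)\ln M}T,$$
where
$$U(\beta)=\Big(\frac{(1-\beta)^2}{m_T}+\frac{\beta^2}{m_O}\Big)P_z+\beta^2\Big(\frac1{m_T}+\frac1{m_O}\Big)P_h .$$

*Proof of Theorem 1.* We have
$$\bar r_G=\bar r_{\rm td}+\frac{m_O}N(\bar r_O-\bar r_{\rm td}),\qquad \Big(\frac{m_O}N\Big)^2\Big(\frac1{m_T}+\frac1{m_O}\Big)=\frac1{m_T}-\frac1N .$$
If $\mu=m_O/N$, then $x_i-\bar r_G=\mu\big(\hat d-(\bar r_O-\bar r_{\rm td})\big)$. Apply Proposition 1 with $\beta=1$, and note that $\mu\le1$ and $\mu^2U(1)=V^*$. If $\mu=1$, apply it with $\beta=m_O/N$, for which $U(\beta)=V^\circ$. ∎

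*Proof of Theorem 2.* (a) Choose disjoint sets $O,O'$ of $m_O$ untrusted agents each, with a bijection $j\mapsto j'$. All other untrusted agents are adversarial and run the algorithm on the signal $0$. Given
$$\zeta=\big(s,(z_i,h_i)_{i\in\mathcal V_T\cup O}\big),$$
define two scenarios. In both, trusted agent $i$ measures $s+z_i+h_i$.

- In scenario 1, each $j\in O$ is ordinary and measures $s+z_j+h_j$. Its twin $j'$ is adversarial and runs the algorithm on $s-z_j-h_j+2\bar h_{\rm td}$.
- In scenario 2, the agents $j$ and $j'$ exchange both their roles and their inputs.

For fixed $s$, both scenarios satisfy Assumptions 2 and 3.

Define a map $\Phi$ on the data $\zeta$ by
$$s\mapsto s+2\bar h_{\rm td},\qquad (z_i,h_i)\mapsto(z_i,\,h_i-2\bar h_{\rm td})\ \ (i\in\mathcal V_T),\qquad (z_j,h_j)\mapsto(-z_j,-h_j)\ \ (j\in O).$$
It changes the sign of $\bar h_{\rm td}$. Substitution shows that every agent has the same input in scenario 2 with data $\Phi\zeta$ as in scenario 1 with data $\zeta$. With the same random choices, a fixed trusted agent therefore produces the same estimates in both. The two targets differ by $2Y(t)$, where
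$$Y=\frac{m_O}N\big(\bar z_O+\bar h_O-\bar h_{\rm td}\big),\qquad \mathbb E\,Y(t)^2=V^* .$$

Let $\ell_k(\zeta,t)$ be that agent's squared error in scenario $k$, truncated at a level $Q$ and then averaged over the algorithm's random choices. It follows that
$$\ell_1(\zeta,t)+\ell_2(\Phi\zeta,t)\ge\min\{2Y(t)^2,Q\}. \tag{4}$$

Now draw the values $s(t)$, $t\ge1$, as independent centred Gaussians of variance $2^tL^2$, independently of the deviations. On the deviations, $\Phi$ applies orthogonal matrices to independent copies of centred Gaussian processes. It is thus a bijection that preserves their law. Given the deviations, it shifts $s$ by $2\bar h_{\rm td}$. The relative entropy of the law of $\Phi\zeta$ with respect to that of $\zeta$ is therefore
$$\sum_{t\ge1}\frac{\mathbb E\,(2\bar h_{\rm td}(t))^2}{2\cdot2^tL^2}=\frac{2P_h}{m_TL^2}.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{P_h}/L$. Hence (4) gives
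$$\mathbb E\,\ell_1(\zeta,t)+\mathbb E\,\ell_2(\zeta,t)\ge\mathbb E\min\{2Y(t)^2,Q\}-Q\sqrt{P_h}/L .$$
The right side does not depend on $t$. Given $\gamma>0$, choose $Q$ and then $L$ so that it is at least $2V^*-2\gamma$.

Average over $t\le T$. The losses are bounded, so the reverse Fatou lemma applies to the expectation over $s$. It yields a deterministic $s$ for which the sum of the two time-averaged mean-square errors has upper limit at least $2V^*-2\gamma$. One scenario then has upper limit at least $V^*-\gamma$. Since $\gamma$ is arbitrary, (a) follows.

(b) Repeat the argument with $(z_i,h_i)$ replaced by $(0,n_i)$. The false signals now use the current trusted measurements, and $\mathbb E\,Y(t)^2=V_{\rm td}$. ∎

The difference of two trusted signals does not contain $s$, so it can be used to identify the model.

**Proposition 2.** Let Assumptions 1–3 hold, except that the law of $n$ is unknown. Suppose that $m_T\ge2$ and that $n$ is a stable autoregression of known order $p$ with $\sigma>0$. Let tree neighbours also exchange their signals, at the cost of one more number per step. For index $t$, let each trusted agent compute $\psi_k,b_m,\tau^2,A_k,B_k$ from the Yule–Walker estimates for its difference with one tree neighbour before time $t$, and saturate each of them at $\pm\Delta$. Then the algorithm achieves accuracy $V+\gamma$, with $V$ as in Theorem 1, once $q$, $\Delta$ and $1/\eta$ are chosen large enough in this order. How large they must be depends on $\gamma$, $m_T$ and the law.

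## IV. NUMERICAL EXAMPLE

The values in this section are computed from formulas, without simulation. Take $m_T=3$, $m_O=297$ and
$$n(t)=0.9\,n(t-1)+\varepsilon(t),$$
with Gaussian innovations of variance $\sigma^2=0.19$. Then $P_z=1$ and $P_h=0$. The trusted average has error $V_{\rm td}=0.33$. The minimax error is $V^*=0.0033$ for every $m_A\ge297$.

Following the report that agrees best with the trusted average does not achieve this. An adversary can report $s(t)+0.9\,\bar n_{\rm td}(t-1)$. Its mean-square distance from $\bar r_{\rm td}$ is about $0.063$, against $0.337$ for the true ordinary average. Yet its error as an estimate of $\bar r_G$ is about $0.268$.

Measuring agreement after whitening is also insufficient. Consider the report $s(t)+c$ with $c^2=19/m_O$. After the filter $y(t)-0.9\,y(t-1)$, it agrees with $\bar r_{\rm td}$ exactly as well as $\bar r_O$ does. Its mean-square distance from $\bar r_O$ is nevertheless $20/m_O$, which is twenty times $U(1)$. The temporal terms in $\varphi$ control such slowly varying biases.

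Finally, give each good agent an independent constant Gaussian offset of variance $0.03$. This adds $0.0099$ to both $V_{\rm td}$ and $V^*$. By Theorem 2, no algorithm can avoid this increase when $m_A\ge297$.

## V. CONCLUSION

For identically distributed stationary Gaussian deviations, and sufficiently many adversaries that cannot see the current trusted measurements, we found the exact minimax error of tracking the average of all good agents. The unpredictable part of the deviations can be averaged over the whole honest network with constant-size messages. The predictable part can be averaged over the trusted agents only. We have not determined the exact error for $m_A<m_O$, or for agents whose deviations have different spectra.

## APPENDIX

### A. Proof of Lemma 1

Put $e=\bar\varepsilon_{\rm td}(t)$. It is independent of $\mathcal G_t$, with mean zero and variance $\tau^2$. Every report $\tilde r_j(t)$ is $\mathcal G_t$-measurable. So are $\bar r_{\rm td}(t)-e$, all earlier values of $d_j$, and the weights $w_j(t)$. Since $A$ has leading coefficient one, for $j\ne0$ we have
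$$(Ad_j)(t)=a_j-e$$
with $a_j$ measurable with respect to $\mathcal G_t$. For $a\in\mathbb R$, let
$$J(a)=\mathbb E\big[-e\operatorname{sat}(a-e)+\tau^2\,\mathbf 1\{|a-e|>\Delta/4\}\big].$$

If $|a|\le\Delta/2$, then $|\operatorname{sat}(a-e)-(a-e)|\le|e|\,\mathbf 1\{|e|>\Delta/2\}$. Hence $J(a)\ge\tau^2-\mathbb E[e^2;|e|>\Delta/2]$.

If $|a|>\Delta/2$, monotonicity of $\operatorname{sat}$ gives
$$\mathbb E[-e\operatorname{sat}(a-e)]=\mathbb E\big[-e\big(\operatorname{sat}(a-e)-\operatorname{sat}(a)\big)\big]\ge0 .$$
Also, the indicator equals one whenever $|e|\le\Delta/4$. Hence $J(a)\ge\tau^2-\tau^2\,\mathbb P(|e|>\Delta/4)$.

In both cases $J(a)\ge\tau^2-\kappa$, where
$$\kappa=\mathbb E[e^2;|e|>\Delta/2]+\tau^2\,\mathbb P(|e|>\Delta/4).$$
For the dummy link, $-ec_0+\tau^2\chi_0=\tau^2$. Conditioning on $\mathcal G_t$ and summing with the weights $w_j(t)$ gives
$$\mathbb E[-e\,v(t)+\tau^2\chi_w(t)]\ge\tau^2-\kappa .$$
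The lemma now follows from $v^2\ge-2ev-e^2$. ∎

### B. Proof of Proposition 1

All constants below depend only on the parameters, $m_T$ and the law of $n$.

By Assumption 1, we can select one report link for each ordinary agent. Let $\pi$ be the probability vector with mass $\beta/m_O$ on each selected link and mass $1-\beta$ on link $0$. Write $c_\pi=\sum_j\pi_jc_j$, and define $g_\pi$ and $\chi_\pi$ in the same way. For $t\in\mathbb Z$, put
$$\xi=\beta(\bar\varepsilon_O-\bar\varepsilon_{\rm td}),\qquad h^*=\beta(\bar h_O-\bar h_{\rm td}),\qquad f^*=\beta(\bar f_O-\bar f_{\rm td}),\qquad \delta=v-\xi .$$
Then
$$\mathbb E[\xi(t)\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\,\xi(t)^2=\beta^2\big(\sigma^2/m_O+\tau^2\big). \tag{5}$$

*Step 1: regret bounds.* We use the standard bound for exponential weights [17, Theorem 2.2]. Consider $E$ experts with equal initial weights and any sequence of $T$ loss vectors with entries in $[-R,R]$. The total weighted loss exceeds the total loss of any fixed mixture of experts by at most $(\ln E)/\eta+\eta R^2T/2$.

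Put $b=1+\sum_{m=0}^q|b_m|$. Then $|\varphi|\le b\Delta$, and both losses in item 5 are bounded in absolute value by $R=b\Delta^2+b_0\tau^2$. Apply the bound separately to each residue class of $t$ modulo $K$, as in [18]. On every sample path,
$$\sum_{t=1}^T\big[\varphi\,(v-c_\pi)+b_0\tau^2(\chi_w-\chi_\pi)\big](t)\le\mathcal R,\qquad \sum_{t=1}^T\big[v\,(\hat g-g_\pi)\big](t)\le\mathcal R, \tag{6}$$
where $\mathcal R=2K(\ln M)/\eta+\eta R^2T/2$.

*Step 2: filtering and saturation errors.* Let $j$ be a link of an ordinary agent $i$, and let $t>p$. Then $d_j=n_i-\bar n_{\rm td}$ at all times used by the filters. Put $y=\varepsilon_i(t)-\bar\varepsilon_{\rm td}(t)$. By (3), $\|(Ad_j)(t)-y\|_2\le2\Delta^{-2}$. Since $\operatorname{sat}$ is 1-Lipschitz,
$$\Delta\,\mathbb E|c_j(t)-y|\le2\Delta^{-1}+\mathbb E[y^2;|y|>\Delta].$$
The same inequality holds for $g_j(t)$ with $y=f_i(t)-\bar f_{\rm td}(t)$. Chebyshev's inequality gives
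$$\mathbb E\chi_j(t)\le16\big(\sqrt2\,\sigma+2\Delta^{-2}\big)^2/\Delta^2 .$$
The laws of the two variables $y$ depend only on $q$, $m_T$ and the law of $n$. Averaging over $\pi$, we obtain for $t>p$
$$\Delta\,\mathbb E|c_\pi-\xi|\le\omega,\qquad \Delta\,\mathbb E|g_\pi-f^*|\le\omega,\qquad \mathbb E\chi_\pi\le1-\beta+\omega, \tag{7}$$
where $\omega=\omega(q,\Delta)\to0$ as $\Delta\to\infty$ for fixed $q$. We enlarge $\omega$ so that $\omega\ge\kappa$. For $t\le p$, the three left sides are bounded by a constant.

*Step 3: expansion of the error.* Let
$$\rho(t)=\sum_{l>q}\psi_l\,\xi(t-l)+h^*(t).$$
By (1), the error in Proposition 1 is
$$\mathcal E(t)=\sum_{k=0}^q\psi_k\,\delta(t-k)-\rho(t).$$
Thus $\mathcal E(t)^2=\rho(t)^2+\sum_{k=0}^qZ_k(t-k)$, where
$$Z_k(u)=\psi_k^2\,\delta(u)^2+2\psi_k\,\delta(u)\Big[\sum_{l=k+1}^q\psi_l\,\delta(u+k-l)-\rho(u+k)\Big].$$
The bracket equals
$$\sum_{l=k+1}^q\psi_l\,v(u+k-l)-\Big(\sum_{l>k}\psi_l\,\xi(u+k-l)+h^*(u+k)\Big).$$
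Put $a(u)=\sum_{m=1}^qb_m\,v(u-m)$. By (2) and the definition of $b_m$,
$$X(u):=\sum_{k=0}^qZ_k(u)=b_0\,\delta(u)^2+2\delta(u)\big(a(u)-f^*(u)\big).$$

Since $|v|\le\Delta$, each $\mathbb E|Z_k(u)|$ is bounded by a constant. Shifting the range of summation of each $Z_k$ by $k\le q$ therefore gives
$$\sum_{t=1}^T\mathbb E\,\mathcal E(t)^2\le\sum_{t=1}^T\mathbb EX(t)+T\,\mathbb E\rho(1)^2+C_1. \tag{8}$$
By independence,
$$\mathbb E\rho(1)^2\le\beta^2\Big(\frac1{m_T}+\frac1{m_O}\Big)P_h+2\sigma^2\sum_{l>q}\psi_l^2. \tag{9}$$

*Step 4: cancellation of the cross terms.* We omit the argument $t$. The variables $a$, $f^*$ and $\hat g$ are $\mathcal F_{t-1}$-measurable. For $\hat g$, this holds because $B$ is strictly causal. By (5), all three are orthogonal to $\xi$, so
$$\mathbb E[\delta(a-f^*)]=\mathbb E[\delta(a-\hat g)]+\mathbb E[v(\hat g-f^*)].$$
Moreover, $\delta^2=2v\delta+\xi^2-v^2$ and $\varphi=b_0v+a-\hat g$. This gives the identity
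$$\mathbb EX=2\,\mathbb E[\varphi\,(v-\xi)]+2\,\mathbb E[v\,(\hat g-f^*)]+b_0\big(\mathbb E\xi^2-\mathbb Ev^2\big). \tag{10}$$

Bound $\mathbb Ev^2$ from below by Lemma 1, and write $\chi_w=(\chi_w-\chi_\pi)+\chi_\pi$. In the first two terms of (10), replace $\xi$ by $c_\pi$ and $f^*$ by $g_\pi$. By (7), for $t>p$,
$$\begin{aligned}\mathbb EX\le{}&2\,\mathbb E\big[\varphi\,(v-c_\pi)+b_0\tau^2(\chi_w-\chi_\pi)\big]+2\,\mathbb E[v\,(\hat g-g_\pi)]\\&+b_0\big(\mathbb E\xi^2-\tau^2+2\tau^2(1-\beta)\big)+C_q\,\omega,\end{aligned} \tag{11}$$
where $C_q=2(b+1+b_0\tau^2+b_0)$ does not depend on $\Delta$. For $t\le p$, the same holds with an additional constant.

By (5) and $b_0\sigma^2\le P_z$,
$$b_0\big(\mathbb E\xi^2-\tau^2+2\tau^2(1-\beta)\big)=b_0\sigma^2\Big(\frac{(1-\beta)^2}{m_T}+\frac{\beta^2}{m_O}\Big)\le\Big(\frac{(1-\beta)^2}{m_T}+\frac{\beta^2}{m_O}\Big)P_z .$$
Sum (11) over $t$, and use (6), (8) and (9). We obtain
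$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(t)^2\le U(\beta)+2\sigma^2\sum_{l>q}\psi_l^2+C_q\,\omega+2\eta R^2+\frac{8K\ln M}{\eta T}+\frac{C_2}T .$$
Choose $q$, then $\Delta$, then $\eta$, so that each of the three terms following $U(\beta)$ is at most $\gamma/3$. Since $K=2D+1$ and $M\ge2$, the last two terms have the stated form. ∎

### C. Proof of Proposition 2

For a stable autoregression of order $p$, there are filters $A,B$ of length $p$ with zero error in (3). Their coefficients, as well as $\psi_k$, $b_m$ and $\tau^2$, are continuous functions of the autocovariances at lags $0,\dots,p$.

The difference of two trusted signals is stationary and ergodic, with twice these autocovariances. All the estimates therefore converge almost surely, whatever default values are used when the Yule–Walker equations are singular. Take $\Delta$ larger than the absolute values of the true coefficients. The saturated estimates are then bounded, consistent and $\mathcal F_{t-1}$-measurable.

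Repeat Appendix B with the $c_j,g_j,\chi_j,v,\hat g$ that are actually computed, and with $\varphi$ and $\hat d$ defined from them using the true coefficients. Lemma 1 and Steps 3 and 4 apply as before, because the estimated $A$ has leading coefficient one and the estimated $B$ is strictly causal. Three points change.

- The losses actually used are bounded by some $R'$ depending only on $q$ and $\Delta$. Their largest difference from the losses in (6) tends to zero in mean. So (6) holds in expectation, with $R'$ in place of $R$ and an additional $o(T)$.
- On ordinary links, the outputs of the estimated filters approach those of the true filters in $L^2$. This follows from bounded consistency and the uniform integrability of $d_j(t)^2$. So (7) holds up to $o(1)$.
- The computed value of $\hat d(t)$ differs from the one defined with the true coefficients by $o(1)$ in $L^2$.

The added terms vanish in the time average. Choosing $\eta$ so that $2\eta R'^2\le\gamma/3$ completes the proof. ∎
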